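# How Many Comparisons Does Kemeny's Rule Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many pairwise comparisons must be requested from $n$ voters in order to rank $k$ alternatives with a Kemeny score, averaged over the voters, within $\rho$ of the optimum. The answer is governed by the parameter $b=\min\{k,\,k^2/(\rho\sqrt n)\}$. The optimal number of comparisons is $\Theta(nk\log(1+b^2))$ for every electorate size and every non-trivial accuracy. As $n$ and $b$ grow, it is $(1+o(1))\,nk\log_2 b$ for every fixed success probability. In particular, no adaptive randomised method for finding an exact Kemeny ranking saves a constant fraction of the cost of sorting every ballot.

For $n\ge k$, arbitrary yes/no questions help by at most a constant factor. If the answers are anonymous, as in Dueling Bandits with sampling without replacement, the complexity for large electorates rises to $\Theta(nk\min\{b^2,k\})$.

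## 1 Introduction

A voting rule turns individual rankings into a collective decision. Kemeny's rule [12] selects a ranking with the fewest pairwise disagreements with the voters. Its definition presupposes complete ballots, and a complete ballot over $k$ alternatives costs a voter about $k\log_2 k$ comparisons. Preference elicitation tries to avoid this cost in three ways: by choosing questions adaptively, by using the transitivity of each voter's preferences, and by accepting a slightly suboptimal outcome. This paper determines how much these three ideas can save in the worst case.

### 1.1 Contributions and Related Work

George and Dimitrakakis [9] cast the elicitation of Kemeny rankings as a Dueling Bandit problem. They observe that a real electorate is finite and should be sampled without replacement. At constant confidence, their probably approximately correct (PAC) algorithm for this setting reaches additive error $\rho$ with $\Theta(\min\{nk^2,\,k^6\rho^{-2}\log k\})$ comparisons. They also propose to exploit transitivity by pruning confidence intervals, and study this experimentally. They give no lower bound for approximating the Kemeny score.

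Two better general bounds follow from earlier work. Rankings have VC dimension $k-1$ [14], so $O(k^5/\rho^2)$ random comparisons suffice. Sorting all ballots takes $O(nk\log k)$. Ailon [2] and Ailon, Begleiter and Ezra [3] obtain multiplicative guarantees from a near-linear number of entries of one tournament, in a model without individual voters. The case $n=1$ is approximate sorting [8, 10].

**Contribution 1:** In Section 4, we give a PAC algorithm that uses $O(nk\log(1+b^2))$ comparisons, and $nk(\log_2 b+O(\log\log b))$ for large $b$. It sorts each ballot to a random depth and obtains an unbiased estimate of all pairwise preferences. Random truncation is a standard way to remove bias [15]. Aiyer and Shao [1] apply it to repeated comparisons of a single pair.

Conitzer and Sandholm [7] showed that deterministic winner determination needs $\Omega(nk\log k)$ bits for Borda, Copeland and ranked pairs. Service and Adams [16] studied approximate winners. To our knowledge, no tight bound in terms of $n$, $k$ and $\rho$ was known for Kemeny's rule, and the leading constant was unknown even for $\rho=0$.

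**Contribution 2:** In Sections 3.2 and 5.1, we prove that the algorithm is optimal, including its leading constant. This is the main result. The proof builds profiles whose Kemeny ranking depends on almost $k$ separate near-ties. It then bounds the cost of resolving them, using the poset polytopes of Stanley [17] in the manner of Kahn and Kim [11].

One might hope that richer questions are more efficient. Independent voters remain independent given the transcript of a protocol. This fact underlies lower bounds for distributed estimation [6], and we use it in the same way.

**Contribution 3:** In Section 5.2, we show that for $n\ge k$ arbitrary yes/no questions save at most a constant factor. The randomised communication complexity of Kemeny's rule is then $\Theta(nk\log k)$, even for uniformly random profiles.

Our algorithm puts follow-up questions to the same voter. Bandit feedback does not allow this.

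**Contribution 4:** In Section 5.3, we determine the complexity in the anonymous model of [9] for large electorates. In the worst case, no pruning or look-ahead rule gains more than a constant factor over the better of two naive strategies: sampling random pairs, and asking everything.

## 2 Voting and Queries

There are $k\ge2$ alternatives and $n\ge1$ voters, each with a strict ranking. Let $q_{ij}$ be the fraction of voters who prefer $i$ to $j$. As in [9], the Kemeny score of a ranking $\tau$ is $\mathrm{KS}(Q,\tau)=\sum_{i\succ_\tau j}q_{ji}$. The *loss* of $\tau$ is its score minus the minimum score.

Let $S_\tau$ be the antisymmetric matrix with entry $+1$ at $(i,j)$ when $i\succ_\tau j$. The *margin matrix* of a profile is $M=\sum_v S_{\succ_v}$. For antisymmetric $A$, put
$$\mathrm{val}_A(\tau)=\sum_{i\succ_\tau j}A_{ij}=\tfrac12\langle A,S_\tau\rangle .$$
Then
$$\mathrm{loss}(\tau)=\frac{\max_\sigma \mathrm{val}_M(\sigma)-\mathrm{val}_M(\tau)}{2n}.\tag{1}$$

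An adaptive randomised algorithm is *$(\delta,\rho)$-PAC* if, on every profile, it returns a ranking of loss at most $\rho$ with probability at least $1-\delta$. Its *budget* is the largest number of queries it makes. Computation is not charged. We consider three kinds of query, each of which can simulate the preceding one.

- **Anonymous sample.** Choose a pair. Receive the answer of a uniformly random voter who has not yet been asked about it, without learning who answered.
- **Comparison.** Choose a voter and a pair, and receive that voter's answer.
- **Binary question.** Choose a voter and any Boolean function of her ranking, and receive its value.

Let $N^\delta_{\rm anon}\ge N^\delta_{\rm cmp}\ge N^\delta_{\rm bit}$ be the smallest budgets of $(\delta,\rho)$-PAC algorithms. We omit $\delta$ when it is $1/3$. Logarithms are binary, and throughout
$$b=\min\Big\{k,\ \frac{k^2}{\rho\sqrt n}\Big\},$$
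with $b=k$ when $\rho=0$. We always assume $0\le\rho\le c_0k^2$, where $c_0>0$ is a small absolute constant. Note that every ranking has loss below $k^2/2$.

**Theorem 1.**

*(a) For all $k$, $n$ and $\rho$, with absolute implied constants,*
$$N_{\rm cmp}=\Theta\big(nk\log(1+b^2)\big).$$

*(b) For every fixed $\delta\in(0,1)$, as $\min\{n,b\}\to\infty$,*
$$N^\delta_{\rm cmp}=(1+o(1))\,nk\log b .$$

Part (b) requires no relation between the growth rates of $n$, $k$ and $b$. Since the leading term does not depend on $\delta$, it describes a sharp threshold for the success probability.

**Corollary 1.** *Let $n,k\to\infty$ and $\rho\le k/\sqrt n$, for example $\rho=0$. Achieving loss at most $\rho$ with any fixed positive probability takes $(1-o(1))\,n\log k!$ comparisons.*

A ★ indicates that the proof is in the supplementary material.

## 3 Kemeny's Rule

### 3.1 Kemeny Rankings of Approximate Matrices

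In [9], the loss is bounded by the sum of the entrywise errors of an estimated matrix. We need a bound in which independent errors can cancel. Let $\|A\|_p$ be the Schatten norm, that is, the $\ell_p$ norm of the singular values.

**Lemma 1 (★).** *For every antisymmetric $k\times k$ matrix $A$, ranking $\tau$ and $p\ge2$, we have $|\mathrm{val}_A(\tau)|\le 2pk\|A\|_p$. Hence a ranking that maximises $\mathrm{val}_{\hat M}$ has loss at most $2pk\|\hat M-M\|_p/n$.*

### 3.2 Profiles with Many Separate Decisions

For the lower bound we want the Kemeny ranking to consist of many binary decisions that do not interact. Suppose that the items $1,2,\dots$ are each placed either above or below all later items. Then the value of the ranking is linear in these decisions. A few additional alternatives can force Kemeny's rule to choose, essentially, among such rankings.

Fix positive integers $a$ and $r$. Take $K=ar$ *items* $1,\dots,K$ and $L=4r$ further alternatives, the *markers* $1,\dots,L$. The *level* of an item in a ranking is the number of markers above it. Item $i$ has an *upper slot* at level $\lceil i/a\rceil$ and a *lower slot* at level $L-\lceil i/a\rceil$.

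For $z\in\{\pm1\}^K$, let $\sigma_z$ list the markers in order and put item $i$ in its upper slot if $z_i=1$, and in its lower slot otherwise. Items in the same upper slot appear in increasing order, and items in the same lower slot in decreasing order. For items $i<j$, therefore, $i$ is above $j$ exactly when $z_i=1$. Consequently
$$\mathrm{val}_M(\sigma_z)=\text{const}+\sum_i z_ig_i,\qquad g_i=\sum_{\text{items }j>i}M_{ij}+\sum_{\substack{\text{markers }y\text{ between}\\ \text{the slots of }i}}M_{iy}.\tag{2}$$

For an item $i$ and a marker $y$, let $G_{iy}=-1$ if $y\le\lceil i/a\rceil$ or $L/2<y\le L-\lceil i/a\rceil$, and let $G_{iy}=1$ otherwise. For any ranking $\tau$, let $z(\tau)_i=1$ if item $i$ has level at most $L/2$, and $z(\tau)_i=-1$ otherwise.

**Lemma 2 (★).** *Let $w>0$, let $s\ge a$ be an integer, and suppose that*

1. *$M_{yy'}\ge28aw$ for all markers $y<y'$;*
2. *$|M_{iy}-wG_{iy}|\le w/4$ for all items $i$ and markers $y$;*
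3. *$\sum_{\text{items } j:\,|j-i|\le t}|M_{ij}|\le wt/(12a)$ for all items $i$ and integers $t\ge s$.*

*Then every ranking $\tau$ satisfies*
$$\mathrm{val}_M(\tau)\le \mathrm{val}_M(\sigma_{z(\tau)})+\mathcal E,\qquad \mathcal E=2\sum_{\text{items } i<j\le i+s}|M_{ij}|.$$

Conditions 1 and 2 can be enforced by an arbitrarily small fraction of the voters. The markers can be an arbitrarily small fraction of the alternatives. Both facts are needed for the leading constant.

## 4 A PAC Algorithm for Kemeny Rankings

To *halve* a set of alternatives for a voter is to split it into her better and worse half, with sizes differing by at most one. This takes linearly many comparisons [5].

> **Algorithm 1: Interview$(v,\ell)$**, for $1\le 2^\ell\le k$
>
> 1. Choose $2^\ell-1$ distinct pivots uniformly at random and sort them by binary insertion. Locate all other alternatives among the pivots by binary search. This gives $2^\ell$ possibly empty *buckets*.
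> 2. For pairs not in a common bucket, set $\hat S_{ij}=\pm1$ according to $v$'s preference, which is now known. Set all other entries to $0$.
> 3. Draw an integer $X\ge0$ with $\Pr(X\ge t)=(3/4)^t$.
> 4. For $t=0,\dots,X$, halve every current bucket with at least two elements. Whenever this separates $i$ from $j$ with $i\succ_v j$, set $\hat S_{ij}=-\hat S_{ji}=(4/3)^t$.
> 5. Return $\hat S$.

**Lemma 3 (★).** *Step 1 uses at most $k\ell$ comparisons, and Step 4 uses $O(k)$ in expectation. Moreover, $\mathbb E\hat S=S_{\succ_v}$, and for all $p\ge2$,*
$$\big(\mathbb E\|\hat S-S_{\succ_v}\|_p^2\big)^{1/2}=O\big(pk\,2^{-\ell(1-1/p)}\big).$$

For large $b$, we interview every voter with $2^\ell$ slightly larger than $b$. For small $b$, we interview a random sample of voters with $\ell=0$. In both cases we return a ranking of maximum value for the sum of the estimates.

**Proposition 1 (★).** *Fix $\delta\in(0,1)$. If $b\ge4$, then $N^\delta_{\rm cmp}\le nk(\log b+3\log\log b+O_\delta(1))$. If $b\le4$, then $N^\delta_{\rm cmp}=O_\delta(nkb^2)$.*

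The interviews are not specific to Kemeny's rule. By the case $p=2$ of Lemma 3, interviewing all voters estimates the whole matrix $Q$ with root-mean-square error $O((n2^\ell)^{-1/2})$ per entry.

## 5 Lower Bounds

### 5.1 Pairwise Comparisons

We let almost all voters rank the items by random utilities. The remaining voters enforce the conditions of Lemma 2 and nearly cancel every $g_i$. To learn the sign of $g_i$, an algorithm must then compare $i$, for almost every voter, with an item of nearly the same utility. The next lemma gives the cost of finding such items.

**Lemma 4 (★).** *For every $\beta\in(0,1/10)$, the following holds for all sufficiently large $B$ and all $d\ge1$. Let $x$ be uniform on $[0,1]^d$, and let a deterministic algorithm make at most $(1-5\beta)d\log B$ comparisons between coordinates. Call coordinate $j$* pinned *if it is compared with some $j'\ne j$ such that $|x_j-x_{j'}|\le1/B$. Then*
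$$\Pr\big(\text{at least }(1-\beta)d\text{ coordinates are pinned}\big)\le B^{-\beta^2d/2}.$$

The cancelling voters leak information about the random ones. The exponentially small probability lets us take a union bound over all their possible ballots.

**Proposition 2 (★).** *For every sufficiently small $\gamma>0$, the following holds once $\min\{n,b\}$ is large enough. There is a distribution over profiles on which every algorithm with at most $(1-14\gamma)\,nk\log b$ comparisons achieves loss at most $\rho$ with probability $O(\sqrt\gamma)$. The implied constant is absolute.*

### 5.2 Binary Questions

We first treat few voters and coarse accuracy. The second bound below embeds independent majority problems in a profile. Alabi et al. [4] use an embedding of this kind for differential privacy.

**Proposition 3 (★).** *We have $N_{\rm bit}=\Omega(k\log\min\{k,k^2/\rho\})$ and $N_{\rm bit}=\Omega(k\min\{n,k^4/\rho^2\})$.*

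*Proof of Theorem 1.* Propositions 1 and 2 give (b), and Proposition 1 gives the upper bound in (a). By (b), the lower bound in (a) holds when $n$ and $b$ both exceed some absolute constant. If $n$ is bounded, then $nk\log(1+b^2)=O(k\log\min\{k,k^2/\rho\})$. If $b$ is bounded, then $nk\log(1+b^2)=O(k\min\{n,k^4/\rho^2\})$. Proposition 3 covers both cases. ∎

At fine accuracy, uniformly random profiles are already hard. This is the main distribution in the experiments of [9].

**Proposition 4 (★).** *Let $\nu=\min\{b,n\}$ exceed a sufficiently large constant, and let the voters' rankings be independent and uniform. Achieving loss at most $\rho$ with probability $2/3$ takes $\Omega(nk\log\nu)$ binary questions.*

**Theorem 2.** *We have $N_{\rm bit}=\Omega\big(nk\log(1+\min\{b,n\}^2)\big)$. Hence $N_{\rm bit}=\Theta(nk\log(1+b^2))$ whenever $n\ge b$, and in particular whenever $n\ge k$.*

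*Proof.* Use Proposition 4 if $\min\{b,n\}$ is large, and the second bound of Proposition 3 otherwise. The upper bound is Theorem 1(a). ∎

### 5.3 Anonymous Sampling Without Replacement

**Theorem 3 (★).** *There is an absolute constant $C$ such that, for $n\ge Ck^2\log k$,*
$$N_{\rm anon}=\Theta\big(\min\{k^5/\rho^2,\ nk^2\}\big)=\Theta\big(nk\min\{b^2,k\}\big).$$

The hard instances are profiles of strict rankings. The lower bound therefore applies to algorithms that use the triangle inequality, or any other property of preference matrices.

### 5.4 Comparison

The table gives orders of growth for $\delta=1/3$. The column for anonymous samples assumes $n\ge Ck^2\log k$.

| Accuracy | Algorithm of [9] | Optimum, anonymous samples | Optimum, comparisons |
|---|---|---|---|
| $b\le1$ | $nk^2\min\{1,b^2\log k\}$ | $nkb^2$ | $nkb^2$ |
| $1\le b\le\sqrt k$ | $nk^2$ | $nkb^2$ | $nk\log(2b)$ |
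| $\sqrt k\le b\le k$ | $nk^2$ | $nk^2$ | $nk\log k$ |

For $\rho\ge k^2/\sqrt n$, neither the finiteness of the electorate nor the voters' identities change the order of the complexity. Below that error, halving $\rho$ costs $O(k)$ additional comparisons per voter if follow-up questions are allowed. Without them, the cost grows as $\rho^{-2}$ until a constant fraction of all possible questions is asked.

## 6 Conclusion

We determined the comparison complexity of eliciting Kemeny rankings up to a constant factor for all parameters, and up to a factor $1+o(1)$ when $n$ and $b$ are large. In the latter range, an optimal method sorts each ballot into about $b$ tiers and then refines it at random. It never uses one voter's answers to choose another voter's questions.

Two ranges remain open in the other query models: binary questions when $n=b^{o(1)}$, and anonymous samples when $b$ is large and $n<Ck^2\log k$. Our bounds also leave room for pruning to help on particular profiles.

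# Supplementary Material

We use the following known facts.

**(F1)** Independent centred random matrices satisfy $\mathbb E\|\sum_vZ_v\|_p^2\le Cp\sum_v\mathbb E\|Z_v\|_p^2$ for $p\ge2$, where $C$ is absolute. This is the type 2 inequality of [18] combined with symmetrisation.

**(F2)** (Berry–Esseen.) Consider a sum of independent centred variables, each bounded by $H$, with total variance $\sigma^2$. Its distribution function is within $O(H/\sigma)$ of $\Phi(\cdot/\sigma)$, where $\Phi$ is the standard normal distribution function. In particular, the sum lies in a given interval $J$ with probability $O((|J|+H)/\sigma)$.

**(F3)** (Stanley [17].) The *order polytope* of a poset $P$ on $[d]$ consists of the $x\in[0,1]^d$ that respect $P$. The *chain polytope* consists of the $y\ge0$ whose sum along every chain is at most $1$. The map to *lower gaps*,
$$y_j=x_j-\max\big(\{0\}\cup\{x_{j'}:j'<_Pj\}\big),$$
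is a volume-preserving bijection from the first onto the second.

**(F4)** Let $\Pi$ be the transcript of a deterministic protocol with at most $N$ binary questions. Parties with independent inputs remain independent given $\Pi$. If the inputs consist of independent coordinates $x_j$, then $\sum_jI(x_j;\Pi)\le N$.

Every lower bound is proved against a distribution over profiles, so we may assume that the algorithm is deterministic.

## A Additional Material for Section 3

### A.1 Proof of Lemma 1

Halve a ranking of $s$ alternatives repeatedly, in rounds $t=0,1,\dots$. Its sign matrix decomposes as $\sum_{t\ge0}D_t$, where $D_t$ retains the pairs first separated in round $t$.

The matrix $D_t$ vanishes unless $2^t<s$. It has at most $2^t$ diagonal blocks, each of size at most $\lceil s/2^t\rceil\le 2s/2^t$. A block with halves of sizes $s'$ and $s''$ has two non-zero singular values, both equal to $\sqrt{s's''}\le s/2^t$. Thus
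$$\|D_t\|_p\le 2s\,2^{-t(1-1/p)}\qquad\text{for all }p\ge1.\tag{3}$$

Apply (3) with $s=k$ and the exponent $p'$ conjugate to $p$. This gives
$$\|S_\tau\|_{p'}\le \frac{2k}{1-2^{-1/p}}\le4pk .$$
Hölder's inequality for Schatten norms gives the first claim. For the second, apply the first to $A=\hat M-M$ at a maximiser of $\mathrm{val}_{\hat M}$ and at a maximiser of $\mathrm{val}_M$, and use (1). ∎

### A.2 Proof of Lemma 2

Write $z=z(\tau)$. Let $c_i$ and $y_i$ be the levels of item $i$ in $\tau$ and in $\sigma_z$. Then $d_i=|c_i-y_i|$ is the distance from $c_i$ to the nearer slot of $i$. Let $I$ be the number of inverted marker pairs in $\tau$. Obtain $\tau'$ from $\tau$ by sorting the markers within the positions they occupy.

**Sorting the markers.** For $0\le c\le L$, let $\Delta(c)$ count the markers of index greater than $c$ among the first $c$ markers of $\tau$. Then $\Delta(0)=\Delta(L)=0$ and $|\Delta(c+1)-\Delta(c)|\le1$. A marker whose index exceeds its position among the markers by $t$ contributes $t$ to $\sum_c\Delta(c)$. It also precedes at least $t$ smaller markers. Hence $\sum_c\Delta(c)\le I$.

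Passing from $\tau$ to $\tau'$ reverses the relation of item $i$ to exactly $2\Delta(c_i)$ markers. Since $|M_{iy}|\le5w/4$,
$$\mathrm{val}_M(\tau)-\mathrm{val}_M(\tau')\le-56awI+5w\sum_i\Delta(c_i).\tag{4}$$

**Moving the items.** With the markers in order, the entries $wG_{iy}$ give item $i$ at level $c$ the value $\text{const}-2w\sum_{y\le c}G_{iy}$. By the definition of $G$, this is a constant minus $2w$ times the distance from $c$ to the nearer slot. By Condition 2, the item–marker pairs thus contribute at most $-\frac32w\sum_id_i$ to $\mathrm{val}_M(\tau')-\mathrm{val}_M(\sigma_z)$.

Now consider items $i,j$ that $\tau'$ and $\sigma_z$ order differently. Those with $|i-j|\le s$ contribute at most $\mathcal E$ in total. If $|i-j|>s\ge a$, then $1\le|y_i-y_j|\le d_i+d_j$, and so
$$|i-j|\le a(|y_i-y_j|+1)\le3a\max\{d_i,d_j\}.$$
Charge the pair to an item attaining this maximum. If $i$ is charged at all, then $3ad_i>s$. By Condition 3, its total charge is at most $2\cdot w\cdot3ad_i/(12a)=wd_i/2$. Therefore
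$$\mathrm{val}_M(\tau')-\mathrm{val}_M(\sigma_z)\le\mathcal E-w\sum_id_i.\tag{5}$$

**Combining the two.** Put $F(y)=\max_c(5\Delta(c)-|c-y|)\ge0$. At most $a$ items share a slot, so
$$\sum_i(5\Delta(c_i)-d_i)\le a\sum_yF(y).$$

Suppose that $F(y)>5(j-1)$ for an integer $j\ge1$. Then some $c$ satisfies $|c-y|<5(\Delta(c)-j+1)$. This $c$ belongs to $U_j=\{c:\Delta(c)\ge j\}$. Since $\Delta$ changes by at most one per step, the maximal run of $U_j$ containing $c$ has length $\lambda\ge\Delta(c)-j+1$. So $y$ is within distance $5\lambda$ of a run of length $\lambda$, and there are at most $11|U_j|$ such $y$. It follows that
$$\sum_yF(y)\le55\sum_{j\ge1}|U_j|=55\sum_c\Delta(c)\le55I .$$
Adding (4) and (5) gives $\mathrm{val}_M(\tau)-\mathrm{val}_M(\sigma_z)\le\mathcal E-awI$. ∎

## B Additional Material for Section 4

### B.1 Proof of Lemma 3

Each alternative costs at most $\ell$ comparisons in Step 1. Each round of Step 4 costs $O(k)$, and $\mathbb E(X+1)=4$.

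Condition on the buckets, and let $s_j$ be their sizes. Let $D_t$ be the direct sum over the buckets of the round-$t$ matrices from A.1. Then
$$\hat S-S_{\succ_v}=\sum_{t\ge0}\big((4/3)^t\mathbf 1[X\ge t]-1\big)D_t ,$$
which has mean zero. For $p\ge2$, (3) gives $\|D_t\|_p\le2\cdot2^{-t/2}(\sum_js_j^p)^{1/p}$. Since $4/3<\sqrt2$, we have
$$\|\hat S-S_{\succ_v}\|_p=O\Big(\big(\textstyle\sum_js_j^p\big)^{1/p}\Big).$$

The bucket sizes are identically distributed. For $\ell\ge1$, considering the top bucket gives $\Pr(s_j\ge t)\le\exp(-t(2^\ell-1)/k)$. Hence $\mathbb Es_j^p\le(2pk/2^\ell)^p$, which also holds for $\ell=0$. Summing over the $2^\ell$ buckets and applying Jensen's inequality proves the claim. ∎

### B.2 Proof of Proposition 1

If $b=k$, sort all ballots with at most $nk\lceil\log k\rceil$ comparisons. So assume $b=k^2/(\rho\sqrt n)$.

Suppose $b\ge4$, and put $\ell=\lceil\log b+3\log\log b+C_\delta\rceil$. If $2^\ell>k$, sorting all ballots costs at most $nk\ell$. Otherwise interview all voters independently, and let $\hat M$ be the sum of the estimates. Lemmas 1 and 3 and (F1), with $p=\ell$, give
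$$\mathbb E\,\mathrm{loss}=O\Big(\frac{\ell k}{n}\cdot\sqrt{\ell n}\cdot\frac{\ell k}{2^\ell}\Big)=O\big(\ell^{5/2}2^{-\ell}b\rho\big).$$
This is at most $\delta\rho/2$ if $C_\delta$ is large enough. Abort if the total cost of Step 4 exceeds a suitable multiple of $nk/\delta$. By Markov's inequality, a loss above $\rho$ and an abort each have probability at most $\delta/2$.

Suppose $b\le4$. Draw $m$ voters independently and uniformly, interview them with $\ell=0$, and let $\hat M$ be $n/m$ times the sum of the estimates. The estimates are independent, have mean $M/n$, and have expected squared Frobenius norm $O(k^2)$. Lemma 1 with $p=2$ gives $\mathbb E\,\mathrm{loss}=O(k^2/\sqrt m)$. So $m=O_\delta(k^4/\rho^2)=O_\delta(nb^2)$ suffices. Aborting as before gives a budget of $O_\delta(mk)$. ∎

## C Additional Material for Section 5

### C.1 Proof of Lemma 4

Up to null sets, the inputs that reach a given leaf of the decision tree form an order polytope. There are at most $B^{(1-5\beta)d}$ leaves. Those of volume below $B^{-(1-4\beta)d}$ therefore have total volume at most $B^{-\beta d}$. Fix any other leaf, with volume $V$ and chain polytope $\mathcal C$.

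Let $\alpha$ maximise $\prod_jy_j$ over $y\in\mathcal C$. As $\mathcal C$ is closed downwards, $\prod_j\alpha_j\le V$. By first-order optimality, $\sum_jy_j/\alpha_j\le d$ on $\mathcal C$. So the indicator of $\mathcal C$ is at most $\exp(d-\sum_jy_j/\alpha_j)$. Integrating, we obtain for every $A\subseteq[d]$
$$\mathrm{vol}\{y\in\mathcal C:\ y_j\le1/B\text{ for all }j\in A\}\le e^d\prod_j\alpha_j\prod_{j\in A}\frac1{B\alpha_j}.\tag{6}$$
With $A=\emptyset$, this gives $\prod_j\alpha_j\ge e^{-d}V$.

Call $j$ *wide* if $\alpha_j>B^{-(1-\beta)}$. Since every $\alpha_j\le1$, the number of coordinates that are not wide is at most
$$\frac{(1-4\beta)+\log e/\log B}{1-\beta}\,d\le(1-3\beta)d$$
for large $B$. If $(1-\beta)d$ coordinates are pinned, then at least $2\beta d$ wide ones are pinned.

Define *upper gaps* as the lower gaps of $\mathbf 1-x$ in the dual poset, which has the same chain polytope. A pinned coordinate has lower or upper gap at most $1/B$. So for one of the two kinds of gap, there is a set $A$ of at least $\beta d$ wide coordinates whose gaps are all at most $1/B$. By (F3), (6) and a union bound over $A$, this event has volume at most $2(2e)^dB^{-\beta^2d}V$ in the leaf.

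The total probability is at most $B^{-\beta d}+2(2e)^dB^{-\beta^2d}$. This is at most $B^{-\beta^2d/2}$ for large $B$. ∎

### C.2 Proof of Proposition 2

Fix a small $\gamma>0$. All limits are taken as $\min\{n,b\}\to\infty$, which implies $k\to\infty$. Constants may depend on $\gamma$ unless they are called absolute. Set
$$a=\lceil4/\gamma\rceil,\quad r=\Big\lfloor\frac k{a+4}\Big\rfloor,\quad u=\Big\lfloor\frac{\gamma n}{500a}\Big\rfloor,\quad w=12u,\quad s=\lceil k^{\gamma/2}\rceil,$$
$$\Lambda=\lceil4000a^2/\gamma\rceil,\qquad B=\Lambda\lceil b^{1-\gamma}/\Lambda\rceil .$$
Let $m$ be the largest even integer not exceeding $(1-\gamma)n$.

Use $K=ar$ items and $L=4r$ markers, as in Section 3.2. All voters put the remaining alternatives last, in a common order. Deleting these from the output cannot increase its loss, so we ignore them.

Put $d=mK$ and $\lambda=K\sqrt m/B$. We have $K/B=\Omega(k^\gamma)$, $B=o(b)$ and $n\rho\le k^2\sqrt n/b$. Hence
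$$s=o(K/B),\qquad n\rho=o(K\lambda).\tag{7}$$

**The random voters.** Arrange $m$ voters in couples $(v,v')$. Independently for each item $i$ and each couple, choose one of the $\Lambda$ equal subintervals $J$ of $[0,1]$ uniformly. Then draw $x_{iv}\in J$ and $x_{iv'}\in1-J$ uniformly and independently. Each of these voters orders the items by decreasing $x$. Voter $v$ puts the markers first, in order, and voter $v'$ puts them last, in reverse order. A couple thus contributes zero to every margin involving a marker.

Each $x_{iv}$ is uniform on $[0,1]$, and different items are independent. We always have $|\sum_v(2x_{iv}-1)|\le m/\Lambda$. The density of $x$ on $[0,1]^d$ is at most $\Lambda^{d/2}$.

**The control voters.** These use cancellation in the style of McGarvey [13]. The *quadruple* of a ranking $\pi$ consists of two copies of $\pi$ and two further rankings. Both further rankings reverse $\pi$ within the items and within the markers. One puts all items first, and the other puts all markers first. A quadruple contributes $2S_\pi$ on item–marker pairs and zero elsewhere. We add four groups of voters.

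- Take $14aw$ copies of the two rankings (markers in order, items in order) and (items reversed, markers in order). They contribute $28aw$ on marker pairs and zero elsewhere.
- Take $w/2$ quadruples for each of $\sigma_{\mathbf 1}$, $\sigma_{-\mathbf 1}$ and the ranking (second half of the markers, items, first half of the markers). On item–marker pairs, these three sign matrices sum to $G$. The group therefore contributes $wG$.
- Take $u$ quadruples of rankings that have the markers in order and all items at levels in $[r,3r]$. Putting item $i$ at level $c$ in one of them adds $4(2r-c)$ to $g_i$. This group can thus add to each $g_i$ any prescribed multiple $\theta_i$ of $4$ with $|\theta_i|\le4ru$. Fix one way of doing so for each vector $\theta$.
- The first three groups use $336au+76u\le\gamma n$ voters. Fill the electorate with pairs of opposite rankings. If one place remains, add the ranking (markers $1,\dots,L/2$, items in order, markers $L/2+1,\dots,L$).

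For every $\theta$, Conditions 1 and 2 of Lemma 2 hold, the latter because $2u+1\le w/4$. Both $G_{iy}$ and the last voter's entries sum to zero over the markers between the slots of $i$. So in (2),
$$g_i=T_i+\theta_i,\qquad T_i=\sum_{\text{items }j>i}M_{ij}.$$

We next check Condition 3. Given the utilities of item $i$, the variables $|M_{ij}|$ for items $j\ne i$ are independent and lie in $[0,n]$. Each has mean at most $m/\Lambda+\sqrt{2m}+1\le u/(4a)$. By Hoeffding's inequality, Condition 3 fails for a given $i$ and $t$ with probability $e^{-\Omega(t)}$. Summing over $i$ and $t\ge s$ shows that it holds with probability $1-o(1)$. When it holds, the case $t=K$ gives $|T_i|\le ru$.

**The near-ties.** Divide $[0,1]$ into $B$ equal *cells*. Let $f_{iv}\in[-1,1]$ be the rescaled position of $x_{iv}$ within its cell. As $\Lambda$ divides $B$, the $f_{iv}$ are independent, uniform and independent of the cells. Put $F_i=\sum_vf_{iv}$ and $\kappa_i=(K-i)/B$.

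Let $H_i$ be $T_i$ minus the contribution of those comparisons, by random voters, in which both items lie in the same cell. Then $H_i$ depends only on the cells. Given the utilities of $i$, the same-cell contribution of a voter $v$ and an item $j>i$ has mean $f_{iv}/B$ and second moment $1/B$. These contributions are independent across items $j$ and across couples. Hence
$$T_i=H_i+\kappa_iF_i+\xi_i,\qquad\mathbb E|\xi_i|\le\sqrt{2mK/B}=o(\lambda).\tag{8}$$

Draw independent uniform signs $\zeta_i$, and put
$$h=\gamma^2\sqrt m,\qquad Y_i=F_i-h\zeta_i,\qquad U=4\lceil K/B\rceil=o(\lambda).$$
Let $\theta_i$ be the multiple of $U$ in $[-4ru,4ru]$ nearest to $-H_i-\kappa_iY_i$. This completes the profile. Note that $\theta$ depends only on the cells and on $Y$, and that it takes at most $(nB)^K$ values.

Under Condition 3, the number $-T_i+\kappa_ih\zeta_i$ lies in $[-4ru,4ru]$. By (8), it differs from $-H_i-\kappa_iY_i$ by $|\xi_i|$. Therefore
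$$|g_i-\kappa_ih\zeta_i|\le2|\xi_i|+U.\tag{9}$$

Let $\tau$ be the algorithm's output. Call item $i$ *wrong* if $z(\tau)_i\ne\zeta_i$.

**Step 1: a good output has few wrong items.** Suppose that Condition 3 holds and $\mathrm{loss}(\tau)\le\rho$. Compare $\tau$ with $\sigma_\zeta$, using (1), Lemma 2, (2) and (9). This gives
$$2h\sum_{i\text{ wrong}}\kappa_i\le2n\rho+\mathcal E+2\sum_i(2|\xi_i|+U).$$
The couples contribute independent centred terms to each item margin, so $\mathbb E\,\mathcal E\le2Ks(\sqrt{2m}+1)$. By (7) and (8), the right side has expectation $o(K\lambda)$. If at least $\gamma K/8$ items are wrong, the left side is $\Omega(K\lambda)$. Markov's inequality yields
$$\Pr\big(\mathrm{loss}(\tau)\le\rho\text{ and at least }\gamma K/8\text{ items are wrong}\big)=o(1).\tag{10}$$

**Step 2: few wrong items require many close comparisons.** Say that $(i,v)$ is *opened* when the random voter $v$ is asked to compare $i$ with an item in the same cell. Call $i$ *light* if at least $m'=\lceil\gamma m\rceil$ of its $m$ coordinates are never opened.

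Let the *view* $\mathcal V$ consist of all cells, all $Y_i$, and the opened coordinates with their values $f_{iv}$. The view determines the run of the algorithm. Given the cells, the blocks $((f_{iv})_v,\zeta_i)$ are independent. Each further observation concerns one block and is selected on the basis of earlier observations. So the blocks, and in particular the $\zeta_i$, remain independent given $\mathcal V$.

Put $\mu_i=\mathbb E[\zeta_i\mid\mathcal V]$. We claim that, with an absolute constant,
$$\mathbb E\big[|\mu_i|\,\mathbf 1[i\text{ light}]\big]=O(\gamma^{3/2}).\tag{11}$$

Condition on the cells and on all other blocks. List the values $f_{iv}$ as $\phi_1,\dots,\phi_m$ in the order in which they are opened, followed by the unopened ones in order of $v$. Given $\zeta_i$ and $F_i$, the values are exchangeable. Each next index is determined by $Y_i$ and the values already listed. The reordering therefore preserves their law. Hence the $\phi_t$ are independent, uniform and independent of $\zeta_i$, and $Y_i=\sum_t\phi_t-h\zeta_i$.

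The variable $\psi=\mathrm{sign}(\mu_i)\mathbf 1[i\text{ light}]$ is a function of $(Y_i,\phi_1,\dots,\phi_{m-m'})$. Indeed, we can simulate the run and return $0$ if it needs a further value. So $\mathbb E[\zeta_i\psi]$ is at most the total variation distance between $R-h$ and $R+h$, where $R$ is a sum of $m'$ independent uniform variables on $[-1,1]$. Since $R$ is symmetric and unimodal, this distance is $\Pr(|R|\le h)$. By (F2), it is $O((h+1)/\sqrt{m'})=O(\gamma^{3/2})$. Without the conditioning, $\mathbb E[\zeta_i\psi]$ is the left side of (11), which proves the claim.

By (11) and Markov's inequality, $\sum_{i\text{ light}}|\mu_i|\le\gamma K/2$ except with probability $O(\sqrt\gamma)$. Consider a view with this property and with at least $\gamma K$ light items. The conditional expected number of wrong items is at least
$$\sum_{i\text{ light}}\frac{1-|\mu_i|}2\ge\frac{\gamma K}4 .$$
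By conditional independence and Hoeffding's inequality, at least $\gamma K/8$ items are wrong with probability $1-o(1)$. Together with (10), this gives
$$\Pr\big(\mathrm{loss}(\tau)\le\rho\text{ and at least }\gamma K\text{ items are light}\big)=O(\sqrt\gamma)+o(1).\tag{12}$$

**Step 3: many close comparisons exceed the budget.** If fewer than $\gamma K$ items are light, then at least $(1-2\gamma)d$ coordinates are opened, and hence pinned. Moreover, $d\log B\ge(1-\gamma)^3(1-o(1))\,nk\log b$. The budget is therefore at most $(1-10\gamma)d\log B$.

For each fixed $\theta$, the control voters are fixed, and the algorithm becomes a comparison algorithm on $x$. The actual run agrees with one of these at most $(nB)^K$ algorithms. Apply Lemma 4 with $\beta=2\gamma$ to each of them, and account for the density of $x$. We obtain
$$\Pr(\text{fewer than }\gamma K\text{ items are light})\le(nB)^K\Lambda^{d/2}B^{-2\gamma^2d}=\big((nB)^{1/m}\Lambda^{1/2}B^{-2\gamma^2}\big)^d=o(1).$$
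With (12), this proves the proposition. ∎

### C.3 Proof of Proposition 3

**First bound.** Let all voters share one uniformly random ranking. The loss is then the Kendall tau distance to it. Put $t=\min\{k,k^2/\rho\}$. Counting inversion tables shows that a ball of radius $\rho$ contains at most $\binom{\lfloor\rho\rfloor+k}{k}\le(2ek/t)^k$ rankings. A budget of $N$ allows at most $2^N$ outputs. Since $k!\ge(k/e)^k$, we get
$$2^N\ge\tfrac23\big(t/(2e^2)\big)^k .$$
For $k\ge1000$ and $c_0\le1/1000$, this gives $N=\Omega(k\log t)$. For smaller $k$ it suffices that $N\ge1$. This holds because no output is within $\rho$ of both a ranking and its reverse.

**Second bound.** Let $m=\min\{n,\lfloor c_1k^4/\rho^2\rfloor\}$ for a small absolute constant $c_1$. If $m$ is bounded by a constant, the first bound suffices. Otherwise split the voters into $m$ parties of sizes $n_v\le2n/m$.

Party $v$ draws independent uniform signs $\varepsilon_{iv}$. For $i<j$, its members prefer $i$ to $j$ exactly when $\varepsilon_{iv}=1$. This defines a ranking. For $i<j$ we have $M_{ij}=A_i:=\sum_vn_v\varepsilon_{iv}$, and a ranking of the same form agrees with every strict majority.

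Let $z_i=1$ if the output puts $i$ above at least half of the alternatives $j>i$, and let $z_i=-1$ otherwise. Then
$$\mathrm{loss}\ge\frac k{4n}\sum_{i\le k/2,\ z_iA_i<0}|A_i|.\tag{13}$$

Put $\sigma^2=\sum_vn_v^2\ge n^2/m$, so that $n_v^2\le4\sigma^2/m$. Put $V_i=\sum_vn_v^2\,\mathbb E[\varepsilon_{iv}\mid\Pi]^2$. By (F4), $\mathrm{Var}(A_i\mid\Pi)=\sigma^2-V_i$. The law of total variance then gives $\mathbb E\big[\mathbb E[A_i\mid\Pi]^2\big]=\mathbb EV_i$. By Pinsker's inequality and (F4),
$$\sum_i\mathbb EV_i\le8\sigma^2N/m .$$

Suppose that $N\le c_2km$ for a small absolute constant $c_2$, and choose $i\le k/2$ uniformly. With probability at least $0.99$, we have both $|\mathbb E[A_i\mid\Pi]|\le\sigma/100$ and $\mathrm{Var}(A_i\mid\Pi)\ge\sigma^2/2$. In that case (F2) gives $\Pr(z_iA_i\le-\sigma/100\mid\Pi)\ge0.47$, as $m$ is large.

The expected fraction of indices $i\le k/2$ with $z_iA_i\le-\sigma/100$ is thus at least $0.46$. So this fraction is at least $0.1$ with probability at least $0.4$. By (13), the loss is then $\Omega(k^2/\sqrt m)$, which exceeds $\rho$ for small $c_1$. ∎

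### C.4 Proof of Proposition 4

Generate the rankings from independent utilities $x_{iv}$, uniform on $[-1,1]$. Put $A_i=\sum_vx_{iv}$ and $\eta=\nu^{-1/8}$. Recall that $\nu\le\min\{n,k\}$.

**The margins are nearly differences of scores.** Write $M_{ij}=A_i-A_j+R_{ij}$, where
$$R_{ij}=\sum_v\chi(x_{iv},x_{jv}),\qquad\chi(x,y)=\mathrm{sign}(x-y)-(x-y).$$
The function $\chi$ is bounded by $1$ and has mean zero in each argument. Expand
$$\|R\|_4^4=\sum R_{i_1i_2}R_{i_2i_3}R_{i_3i_4}R_{i_4i_1}.$$
For four distinct indices, only products that use the same voter in all four factors have non-zero mean. Such a term thus has mean at most $n$. There are at most $2k^3$ other non-zero terms, each with mean at most $\mathbb ER_{12}^4\le3n^2$. Hence $\mathbb E\|R\|_4^4\le nk^4+6n^2k^3$. By Lemma 1, with probability at least $0.99$,
$$\max_\tau|\mathrm{val}_R(\tau)|=O(\eta^2k^2\sqrt n).$$

**A good output reveals the scores.** Suppose that this bound holds and that the output $\tau$ has loss at most $\rho$. Consider the pairs that $\tau$ orders differently from the scores $A_i$. Since $n\rho\le k^2\sqrt n/\nu$, the sum of $|A_i-A_j|$ over these pairs is $O(\eta^2k^2\sqrt n)$. So only $O(\eta k^2)$ of them have $|A_i-A_j|>\eta\sqrt n$. By (F2), the expected number of all pairs with $|A_i-A_j|\le\eta\sqrt n$ is also $O(\eta k^2)$.

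Let $t_i$ be the fraction of alternatives below $i$ in $\tau$, and $t_i'$ the fraction with a smaller score than $i$. Then $\sum_i|t_i-t_i'|$ is at most $2/k$ times the number of differently ordered pairs. By the independence of the scores and (F2),
$$\mathbb E\big|t_i'-\Phi(A_i\sqrt{3/n})\big|=O(k^{-1/2}+n^{-1/2})=O(\eta).$$
By Markov's inequality, $\sum_i|t_i-\Phi(A_i\sqrt{3/n})|=O(\eta k)$ with probability at least $0.6$.

Also $\Pr(|A_i|>2\sqrt n)\le1/12$. So for a uniformly random $i$, with probability at least $0.4$, the score $A_i$ lies in
$$J=\{y:\ |y|\le2\sqrt n,\ |t_i-\Phi(y\sqrt{3/n})|\le C\eta\},$$
where $C$ is absolute. This is an interval of length $O(\eta\sqrt n)$ that is determined by $\Pi$ and $i$.

**Revealing the scores is expensive.** With probability at least $0.2$ over $(\Pi,i)$, we therefore have $\Pr(A_i\in J\mid\Pi)\ge0.2$. For such $(\Pi,i)$, (F4) and (F2) give
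$$\sum_v\mathrm{Var}(x_{iv}\mid\Pi)=O(\eta^2n).$$
A variable of variance $\sigma^2$ has differential entropy at most $\frac12\log(2\pi e\sigma^2)$. By concavity, the relative entropies of the conditional laws of $x_{i1},\dots,x_{in}$ to the uniform law sum to at least $n(\log(1/\eta)-O(1))$. For all other $(\Pi,i)$ they are non-negative. By (F4),
$$N\ge0.2\,nk\big(\log(1/\eta)-O(1)\big)=\Omega(nk\log\nu).\qquad∎$$

### C.5 Proof of Theorem 3

**Upper bound.** This part is standard. With $n\binom k2$ samples we learn $M$. Alternatively, sample $N$ uniformly random pairs, each answered by an independent uniform voter, and minimise the number of disagreements. Rankings have VC dimension $k-1$ [14], so the expected loss is $O(k^2\sqrt{k/N})$.

Independent answers can be simulated without replacement. If a pair has been sampled $t$ times, reuse a random old answer with probability $t/n$, and otherwise request a new one.

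**Lower bound.** For $b\le1$, use Proposition 3. Suppose that $b>1$, so that $\rho<k^2/\sqrt n$. Choose a large absolute constant $C_1$, and then $C$ large in terms of $C_1$. Put
$$\varepsilon=C_1\max\{\rho/k^2,\ (nk)^{-1/2}\}\le C_1/\sqrt n\le1/2 .$$

Draw $\zeta\in\{\pm1\}^k$ uniformly. For each pair $i<j$, draw a list of $n$ independent signs with mean $\varepsilon\zeta_i$, and let $M_{ij}$ be its sum. Answer the samples of this pair by reading the list. Given $M$, the lists are independent and in uniformly random order. So if $M$ is the margin matrix of a profile, this is exactly anonymous sampling from that profile.

*The matrix comes from a profile.* With probability at least $0.99$, we have $W:=\max|M_{ij}|\le C_1\sqrt n+O(\sqrt{n\log k})$. If $n$ is odd, subtract one arbitrary voter, so that all remaining margins are even.

Two voters can add $\pm2$, with any chosen signs, on any set of disjoint pairs and zero elsewhere [13]. To do so, treat the pairs and the remaining single alternatives as blocks, and list the blocks in opposite orders, keeping the order inside each block. All pairs split into at most $k$ matchings. Hence $k(W+1)+1\le n$ voters suffice to realise $M$. Add pairs of opposite rankings to reach exactly $n$ voters.

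*A good output reveals $\zeta$.* Let $Z=M-\mathbb E[M\mid\zeta]$, and use the decomposition $S_\tau=\sum_tD_t$ from A.1. As $\tau$ varies, $D_t$ takes at most $2^{(t+1)k}$ values, each with $O(k^22^{-t})$ non-zero entries. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_\tau|\mathrm{val}_Z(\tau)|=O\Big(\sum_t\sqrt{nk^22^{-t}\cdot(t+1)k}\Big)=O(k^{3/2}\sqrt n).$$
Define $z_i$ from the output as in C.3. With probability at least $0.99$,
$$\mathrm{loss}\ge\frac{\varepsilon k}4\,\#\{i\le k/2:z_i\ne\zeta_i\}-O(\varepsilon k^2/C_1).\tag{14}$$

*Few samples do not reveal $\zeta$.* Let $N_i$ be the number of samples of pairs $(i,j)$ with $j>i$. By the chain rule, the relative entropy between the transcript laws under $\zeta$ and under $\zeta$ with coordinate $i$ flipped is $O(\varepsilon^2\,\mathbb E[N_i\mid\zeta])$.

Suppose that $\sum_iN_i\le c_3k/\varepsilon^2$ for a small absolute constant $c_3$. Pinsker's inequality then gives $\Pr(z_i\ne\zeta_i)\ge0.46$ on average over $i\le k/2$. So with probability at least $0.4$, at least a tenth of these indices have $z_i\ne\zeta_i$. For large $C_1$, (14) then gives a loss of at least $\varepsilon k^2/240>\rho$.

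With probability at least $0.38>1/3$, the matrix comes from a profile and the algorithm fails on it. Hence
$$N_{\rm anon}=\Omega(k/\varepsilon^2)=\Omega\big(\min\{k^5/\rho^2,\ nk^2\}\big).\qquad∎$$
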